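# Singularity Degree and Hölder Stability of Local Efficiency in Convex Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** When an efficient point is not stable in the Lipschitzian sense of Sadeghi and Mirdehghan, how far away is the nearest strictly efficient point of a linearly perturbed problem? We study this question for $p$ smooth convex objectives on a polyhedron in $\mathbb R^n$, assuming that they have no common direction of constancy. For quadratic objectives, and more generally for objectives of type two, we find the exact Hölder exponent at each efficient point. A point with growth of order $\kappa>1$ has stability exponent $1/\log_2\kappa$, whereas the usual growth argument gives $1/(\kappa-1)$. For objectives of type at most $d$ with $d$ even, which include convex polynomials of degree at most $d$, the exponent is at least $1/[(d-1)(1+\rho+\dots+\rho^{m-1})]$, where $m=\min\{n,p\}$ and $\rho=\max\{1,(d-1)/2\}$. Polynomial examples show that this bound is optimal for all $n$, $p$ and even $d$.

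## 1 Introduction

The response of a solution to small linear perturbations of the objective is a basic subject of sensitivity analysis. In scalar optimization, Lipschitzian response is described by the tilt stability of Poliquin and Rockafellar [1]. In multiobjective optimization, linear perturbations have been used to define condition numbers [2] and robust efficiency [3,4]. Sadeghi and Mirdehghan [5] extended tilt stability to several objectives. Their main requirement is that, after a perturbation by a small matrix $A$, *some* strictly efficient point lies within distance $\gamma\|A\|$ of the given point $\bar x$. Their Example 3.4 is a convex quartic problem in one variable where this distance is of order $\|A\|^{1/3}$. We ask what determines this exponent, and how small it can be in several variables.

Hölder estimates for efficient points are usually derived from growth or containment conditions; see [6,7], and [8] for polynomial systems. Suppose that
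$$\max_i\,(f_i(x)-f_i(\bar x))\ge c\|x-\bar x\|^\kappa \tag{1}$$
for feasible $x$ near $\bar x$. Then nearby points that dominate $\bar x$ in the perturbed problem are within distance $O(\|A\|^{1/(\kappa-1)})$ of $\bar x$. Values of $\kappa$ come from error bounds. Wang and Pang [9] obtained powers of two for convex quadratic systems. Borwein, Li and Yao [10] treated convex polynomials of degree $d$, and their exponent was recently sharpened in [11]. An example going back to Kollár [12] (see [10, Example 3.1]) has $\kappa=d^m$, where $m=\min\{n,p\}$. This argument therefore cannot give a general exponent better than $1/(d^m-1)$.

The definition in [5] does not require the new point to dominate $\bar x$, and this freedom improves the exponent exponentially. We consider convex objectives with no common direction of constancy on a polyhedron. For polynomials of even degree $d$, we replace $d^m-1=(d-1)(1+d+\dots+d^{m-1})$ by the optimal number
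$$N_m=(d-1)(1+\rho+\dots+\rho^{m-1}),\qquad \rho=\max\Big\{1,\frac{d-1}{2}\Big\}. \tag{2}$$
For quadratics, $2^m-1$ thus becomes $m$. In the quadratic case we also determine the exponent at each point from a singularity degree. To our knowledge these stability exponents are new. The underlying reduction is a form of facial reduction [13], whose connection with error bounds is due to Wang and Pang [9] and Sturm [14].

*Plan of the article.* Section 2 contains the assumptions and two estimates for convex functions of finite type. In Section 3 we define stability with an exponent, establish the exponent $1/N_m$, and show that it is optimal. For objectives of type two we then compute the exact exponent. We also show that, without constraints, $2n$ of the objectives determine it, and we prove an estimate that is uniform on bounded parts of the efficient set. Examples show the role of the assumptions. Section 4 gives concluding remarks.

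## 2 Preliminaries

We use the Euclidean norm, and $B(\bar x,\delta)$ denotes an open ball. For a $p\times n$ matrix $A$ with rows $a_i$, put $\|A\|=\max_i\|a_i\|$. The orthogonal projector onto a subspace $V$ is $\Pi_V$, and $\partial_u^k$ is the $k$th derivative in the direction $u$. The symbol $\leqq$ denotes the componentwise order. Positive constants $c$ and $C$ may change from line to line.

Throughout, $X\subseteq\mathbb R^n$ is a nonempty convex polyhedron, possibly $\mathbb R^n$. The functions $f_1,\dots,f_p:\mathbb R^n\to\mathbb R$ are convex and $C^\infty$, and $F=(f_1,\dots,f_p)$. The integer $d\ge2$ is even, and $m=\min\{n,p\}$. The number $N_s$ is defined by (2) with $s$ in place of $m$.

### 2.1 Some Facts from Convex Analysis

Let $L(f)$ be the subspace of directions along which a convex function $f$ is constant. If $f$ is constant on one line with direction $u$, then $u\in L(f)$ [15, Section 8].

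Hoffman's error bound [16] has the following consequence. If $P$ is a polyhedron containing $0$ and $L$ is a subspace, then there is $C$ such that, for all $x\in P$,
$$\operatorname{dist}(x,P\cap L)\le C\operatorname{dist}(x,L),\qquad \operatorname{dist}(0,P\cap(x+L))\le C\operatorname{dist}(x,L). \tag{3}$$

**Definition 2.1** A smooth convex function $f$ has *type at most $d$* at $\bar x$ iff it is affine on every line $\bar x+\mathbb Ru$ for which $\partial_u^kf(\bar x)=0$, $k=2,\dots,d$. For $d=2$ we say that $f$ has *type two*.

Convex polynomials of degree at most $d$ have type at most $d$ everywhere. A convex real analytic function has finite type at each point, because the algebraic sets $\{u:\partial_u^kf(\bar x)=0,\ 2\le k\le d\}$ stabilize as $d$ grows. Convex quadratics have type two everywhere. So do the functions $g(Bx)+\langle b,x\rangle$ with $g$ smooth and $\nabla^2g$ positive definite, such as logistic losses.

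In the next two lemmas, $I$ is a nonempty index set, each $f_i$ with $i\in I$ has type at most $d$ at $0$, and $\lambda_i>0$. We put
$$h^A(x)=\sum_{i\in I}\lambda_i\big(e^{f_i(x)-\langle a_i,x\rangle}-1\big),\qquad h=h^0,\qquad L=\bigcap_{i\in I}L(f_i). \tag{4}$$
The function $h^A$ is convex, and $h$ is constant along $L$. The first lemma uses an argument familiar from the theory of convex functions of finite type [17].

**Lemma 2.1** *Let $W$ be a subspace with $W\cap L=\{0\}$. There is $c>0$ such that*
$$\langle\nabla h^A(x)-\nabla h^A(y),x-y\rangle\ge c\|x-y\|^d$$
*whenever $x$, $y$ and $A$ are sufficiently close to zero and $x-y\in W$.*

*Proof* Suppose that a unit vector $u\in W$ satisfies $\partial_u^kh(0)=0$ for $2\le k\le d$. Then
$$\partial_u^2h=\sum_{i\in I}\lambda_ie^{f_i}\big(\partial_u^2f_i+(\partial_uf_i)^2\big)$$
is $O(|\theta|^{d-1})$ at the point $\theta u$. All terms are nonnegative, so $\partial_u^kf_i(0)=0$ for $1\le k\le d$ and $i\in I$. This gives $u\in L$, a contradiction. By compactness,
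$$\sum_{k=2}^d|\partial_u^kh^A(y)|\ge c$$
for all unit vectors $u\in W$ and all $(y,A)$ near zero.

Write $x-y=ru$ with $\|u\|=1$ and $0<r\le1$, and let $\chi(\theta)=\partial_u^2h^A(y+\theta ru)\ge0$. On $[0,1]$, $\chi$ differs by $O(r^{d-1})$ from its Taylor polynomial of degree $d-2$. That polynomial has a coefficient of absolute value at least $cr^{d-2}$. Since all norms on polynomials of degree at most $d-2$ are equivalent, $\int_0^1\chi\ge cr^{d-2}$ for small $r$. The inner product in the statement equals $r^2\int_0^1\chi$. □

The next lemma explains the number $\rho$.

**Lemma 2.2** *Let $V$ be a subspace with $\Pi_V\nabla h(0)=0$. Then, for $x$ near $0$,*
$$\operatorname{dist}(x,V\cap L)\le C\Big(\operatorname{dist}(x,V)^{1/\rho}+\|\Pi_V\nabla h(x)\|^{1/(d-1)}\Big).$$

*Proof* Let $H=\nabla^2h(0)$ and $z=x-\Pi_Vx$. Let $\ell$ be the least-norm minimizer of $\|H^{1/2}(z+\ell)\|$ over $\ell\in V$. It depends linearly on $z$. The point $y=z+\ell$ therefore satisfies
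$$x-y\in V,\qquad \|y\|\le C\operatorname{dist}(x,V),\qquad \Pi_VHy=0.$$
Taylor's formula gives $\|\Pi_V\nabla h(y)\|\le C\|y\|^2$.

Write $x-y=u+u'$ with $u'\in V\cap L$ and $u\in W:=V\cap(V\cap L)^\perp$. Since $\nabla h(x)=\nabla h(y+u)$, Lemma 2.1 yields
$$c\|u\|^d\le\langle\nabla h(x)-\nabla h(y),u\rangle\le\big(\|\Pi_V\nabla h(x)\|+C\|y\|^2\big)\|u\|.$$
Now use $\operatorname{dist}(x,V\cap L)\le\|y\|+\|u\|$ and $1/\rho=\min\{1,2/(d-1)\}$. □

### 2.2 Some Facts from Multiobjective Optimization

Consider the perturbed problem
$$\min\ F(x)-Ax\quad\text{s.t.}\quad x\in X, \tag{5}$$
and write $F^A(x)=F(x)-Ax$.

**Definition 2.2** A point $x\in X$ is *strictly efficient* for (5) iff no $y\in X\setminus\{x\}$ satisfies $F^A(y)\leqq F^A(x)$. It is *efficient* iff this inequality, for $y\in X$, implies $F^A(y)=F^A(x)$. It is *weakly efficient* iff no $y\in X$ improves every component strictly.

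We denote the corresponding sets by $X_{SE}(A)\subseteq X_E(A)\subseteq X_{WE}(A)$. We use two standard facts; see [18] for the first.

* A weakly efficient point of convex objectives on a convex set minimizes some convex combination of the objectives.
* Let $\Psi=\psi\circ F^A$ be convex, with $\psi$ nondecreasing in each variable, and let $D$ be a cube. Suppose that $\Psi$ has a unique minimizer on $X\cap D$ and that it lies in the interior of $D$. By convexity it is then the unique minimizer on $X$, so it belongs to $X_{SE}(A)$.

Our main assumption is
$$L(f_1)\cap\dots\cap L(f_p)=\{0\}. \tag{H}$$
It holds automatically when an interior point of $X$ belongs to $X_{SE}(0)$. In particular, it is no restriction in the study of unconstrained strictly efficient points.

## 3 The Exponent of Stability in Convex Multiobjective Optimization

Given $\bar x\in X$, let $S_\delta(A)$ be the set of strictly efficient solutions of (5) with $X$ replaced by $X\cap\operatorname{cl}B(\bar x,\delta)$. By convexity, $S_\delta(A)$ and $X_{SE}(A)$ coincide inside $B(\bar x,\delta)$.

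**Definition 3.1** Let $0<\alpha\le1$. The point $\bar x$ is *stable with exponent $\alpha$* iff there are $\delta,\epsilon,\gamma>0$ such that

a) $\bar x\in S_\delta(0)$, and for $\|A\|<\epsilon$ there is $x\in S_\delta(A)$ with $\|x-\bar x\|\le\gamma\|A\|^\alpha$;

b) for $\|A_1\|,\|A_2\|<\epsilon$ there are $x_1\in S_\delta(A_1)$ and $x_2\in S_\delta(A_2)$ with $\|x_1-x_2\|\le\gamma\|A_1-A_2\|^\alpha$.

For $\alpha=1$ this is the stable local efficiency of [5, Definition 3.1]. The third condition there concerns objective values, and it holds here because $F$ is locally Lipschitzian.

When studying a single point, we translate so that $\bar x=0$ and $F(0)=0$. Suppose that all objectives have type at most $d$ at $0$.

**Definition 3.2** A *chain of length $s$* consists of disjoint nonempty index sets $I_1,\dots,I_s$ and weights $\lambda_i>0$ such that, with
$$L_0=\mathbb R^n,\qquad L_j=L_{j-1}\cap\bigcap_{i\in I_j}L(f_i),$$
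we have $\sum_{i\in I_j}\lambda_if_i\ge0$ on $X\cap L_{j-1}$ for $j=1,\dots,s$.

For a chain, let $h_j^A$ and $h_j$ be the functions (4) with $I=I_j$. Then
$$h_j\ge0\ \text{ on }X\cap L_{j-1},\quad\text{with equality only on }X\cap L_j. \tag{6}$$
Indeed, $h_j\ge\sum_{i\in I_j}\lambda_if_i$, with equality only where all these $f_i$ vanish. If $h_j(x)=0$ at some $x\in X\cap L_{j-1}$, then $h_j$ vanishes on the segment $[0,x]$ by convexity. Hence so does each $f_i$, $i\in I_j$, and Definition 2.1 gives $x\in L_j$.

For $0<t\le1$, put
$$r_j=t^{\rho^{s-j}},\qquad w_j=(r_1\cdots r_{j-1})^{d-1},\qquad G_t^A=\sum_{j=1}^sw_jh_j^A.$$
Thus $r_s=t$, $r_{j-1}=r_j^\rho$ and $1=w_1\ge\dots\ge w_{s+1}=t^{N_s}$.

**Lemma 3.1** *Fix a chain of length $s\ge1$, and let $P=X\cap[-\eta,\eta]^n$ with $\eta>0$. Suppose that $t_k\to0^+$, $x_k\in P$, $\|v_k\|=O(t_k^{N_s})$ and*
$$\langle\nabla G^0_{t_k}(x_k)+v_k,\,y-x_k\rangle\ge0\quad\text{for all }y\in P. \tag{7}$$
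*If $\|x_k\|=O(\operatorname{dist}(x_k,L_s))$, then $\|x_k\|=O(t_k)$.*

*Proof* It suffices to show that every subsequence has a further subsequence on which the conclusion holds. We may therefore assume that $x_k\to x^*$ and that all $x_k$ lie in the relative interior of one face $\Phi$ of $P$.

The functions $h_1,\dots,h_{j-1}$ are constant along $L_{j-1}$. Hence, for $u\in L_{j-1}$ and $t=t_k$,
$$\frac1{w_j}\langle\nabla G^0_{t}(x_k)+v_k,u\rangle=\langle\nabla h_j(x_k),u\rangle+O(r_j^{d-1})\|u\|. \tag{8}$$

Every constraint of $P$ active at $x_k$ is active at $x^*$, and $0\in P$. So $-x^*$ is a feasible direction at $x_k$. If $x^*\in L_{j-1}$, then (7) and (8) give $\langle\nabla h_j(x^*),x^*\rangle\le0$ in the limit. Convexity gives $h_j(x^*)\le h_j(0)=0$, and so $x^*\in L_j$ by (6). By induction $x^*\in L_s$, and the last hypothesis gives $x^*=0$.

The affine hull of $\Phi$ is therefore a subspace $U$, and $\nabla G^0_{t_k}(x_k)+v_k\perp U$ by (7). Put $V_j=U\cap L_j$. From (8),
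$$\|\Pi_{V_{j-1}}\nabla h_j(x_k)\|=O(r_j^{d-1}),\qquad\text{and hence}\qquad \Pi_{V_{j-1}}\nabla h_j(0)=0.$$
Lemma 2.2 now gives
$$\operatorname{dist}(x_k,V_j)=O\big(\operatorname{dist}(x_k,V_{j-1})^{1/\rho}+r_j\big).$$
Since $x_k\in V_0$ and $r_{j-1}^{1/\rho}=r_j$, induction yields $\operatorname{dist}(x_k,V_j)=O(r_j)$. In particular $\operatorname{dist}(x_k,L_s)=O(t_k)$. □

**Proposition 3.1** *Suppose that (H) holds, that $\bar x\in X_E(0)$, and that all objectives have type at most $d$ at $\bar x$. Then $\bar x$ is stable with exponent $1/N_m$.*

*More precisely, there is $\gamma>0$ such that for every small $\tau>0$ one can select $x(A)\in X_{SE}(A)$, $\|A\|\le\tau$, with*
$$\|x(A)-\bar x\|\le\gamma\tau^{1/N_m},\qquad \|x(A_1)-x(A_2)\|\le\gamma\|A_1-A_2\|^{1/N_m}.$$

*Proof* We first construct a chain with $L_s=\{0\}$. Suppose that $L_{j-1}\ne\{0\}$. By (H), the set $J=\{i:L_{j-1}\not\subseteq L(f_i)\}$ is nonempty, and it is disjoint from $I_1,\dots,I_{j-1}$. The objectives outside $J$ vanish on $L_{j-1}$. Since $0$ is efficient, it is weakly efficient for $(f_i)_{i\in J}$ on $X\cap L_{j-1}$, so it minimizes a convex combination of these objectives there. Let $I_j$ be the support of this combination. Then $L_j\subsetneq L_{j-1}$, and the construction stops after $s\le m$ steps.

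If $x\in X$ and $F(x)\leqq0$, then (6) gives successively $x\in L_1,\dots,x\in L_s$. Thus $0\in X_{SE}(0)$.

Apply Lemma 2.1 to $h_1^A+\dots+h_s^A$ with $W=\mathbb R^n$, and choose $\eta$ so that its conclusion holds on $P=X\cap[-\eta,\eta]^n$. Since $w_j\ge w_s$, for small $A$ we have
$$\langle\nabla G_t^A(x)-\nabla G_t^A(y),x-y\rangle\ge cw_s\|x-y\|^d\qquad(x,y\in P).$$
Take $t=\tau^{1/N_s}$, and let $x(A)$ be the unique minimizer of $G_t^A$ on $P$. Lemma 3.1 with $v_k=0$ gives $\|x(0)\|\le Ct$ for small $\tau$.

On $P$ we have $\|\nabla G_t^{A_1}-\nabla G_t^{A_2}\|\le C\|A_1-A_2\|$, uniformly in $t$. Adding the optimality conditions for $x(A_1)$ and $x(A_2)$, and using $w_s=\tau/t^{d-1}$, we obtain
$$\|x(A_1)-x(A_2)\|\le C\Big(\frac{\|A_1-A_2\|}{w_s}\Big)^{1/(d-1)}=Ct\Big(\frac{\|A_1-A_2\|}{\tau}\Big)^{1/(d-1)}. \tag{9}$$
Since $\|A_1-A_2\|\le2\tau$ and $N_s\ge d-1$, the right side is at most $2C\|A_1-A_2\|^{1/N_s}$. In particular $\|x(A)\|\le Ct$. For small $\tau$ this point is interior to the cube, so $x(A)\in X_{SE}(A)$.

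The stated estimates follow from $N_s\le N_m$. Definition 3.1 follows by taking $\tau=\|A\|$ in a) and $\tau=\max\{\|A_1\|,\|A_2\|\}$ in b). □

The exponent cannot be improved. For $d=2$ the example below is the system in [10, Example 3.1]. For $d\ge4$ we modify that system with a cubic coupling term.

**Proposition 3.2** *For all $n,p\ge1$ and even $d\ge2$, there are convex polynomials $f_1,\dots,f_p$ of degree at most $d$ on $X=\mathbb R^n$ and a matrix $A_0$ with the following properties. The origin belongs to $X_{SE}(0)$, and for small $\tau>0$ every $x\in X_{WE}(\tau A_0)$ satisfies $\|x\|\ge c\tau^{1/N_m}$.*

*Proof* For $d=2$ let $q(y,z)=z^2$. For $d\ge4$ let
$$q(y,z)=y^2+(y^2+z^2)^{d/2}+\tfrac17y^2(z^2-z).$$
We check convexity for $d\ge4$. The second derivative of $y^2(z^2-z)$ in a direction $(a,b)$ is
$$2\big(yb+(2z-1)a\big)^2-2(3z^2-3z+1)a^2\ \ge\ -14\max\{1,z^2\}a^2.$$
The first two terms of $q$ contribute at least $(2+d|z|^{d-2})a^2\ge2\max\{1,z^2\}a^2$. Thus $q$ is convex. Moreover, for $d\ge4$ and $(y,z)$ near the origin,
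$$q_z(y,z)=dz^{d-1}-y^2\big(\tfrac17+O(|z|)\big)\le dz^{d-1}-\tfrac18y^2. \tag{10}$$

With the convention $x_0=0$, define
$$f_j(x)=q(x_{j-1},x_j)-x_{j-1},\qquad j=1,\dots,m.$$
If $n>m$, add $\sum_{k>m}x_k^2$ to $f_1$. If $p>m$, let the remaining objectives be copies of $f_1$. Since $q(0,z)=z^d$, the inequality $F(x)\leqq0$ forces $x=0$. Hence $0\in X_{SE}(0)$.

Let every row of $A_0$ be the $m$th unit vector. It suffices to consider points $x\in X_{WE}(\tau A_0)$ in a fixed small neighborhood of $0$. Put $b_j=q_z(x_{j-1},x_j)$. There are weights $\mu_1,\dots,\mu_m\ge0$ with sum one such that
$$\mu_mb_m=\tau,\qquad \mu_jb_j=\mu_{j+1}\big(1-q_y(x_j,x_{j+1})\big)\quad(j<m).$$
Near $0$ we have $|q_y|\le1/2$. Downward induction shows that all $\mu_j$ and $b_j$ are positive. Also $\mu_{j+1}\le2\mu_jb_j$, so
$$\tau\le2^{m-1}b_1\cdots b_m.$$
For $d=2$ we have $b_j=2x_j$, and hence $\tau\le C\|x\|^m$.

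For $d\ge4$, (10) and $b_j>0$ give
$$x_j>0,\qquad b_j\le dx_j^{d-1},\qquad |x_{j-1}|\le Cx_j^\rho.$$
Therefore $x_j\le C\|x\|^{\rho^{m-j}}$, and $\tau\le C\|x\|^{N_m}$. □

For $d=4$ the optimal exponents are $1/3,\ 2/15,\ 4/57,\dots$ for $m=1,2,3,\dots$. Thus [5, Example 3.4] is a worst case among convex quartic problems in one variable.

We now turn to objectives of type two at $\bar x$. Put $g_i=\nabla f_i(\bar x)$ and $H_i=\nabla^2f_i(\bar x)$, so that
$$L(f_i)=\{u:\langle g_i,u\rangle=0,\ H_iu=0\}.$$
Let $T$ be the tangent cone of $X$ at $\bar x$.

**Definition 3.3** Put $J_0=\emptyset$ and $K_0=\{u\in T:\langle g_i,u\rangle\le0\text{ for all }i\}$. For $j\ge1$, put
$$J_j=\{i:g_i\perp K_{j-1}\},\qquad K_j=\{u\in K_{j-1}:H_iu=0\text{ for all }i\in J_j\}.$$
The *singularity degree* $\sigma$ of $\bar x$ is the least $j$ with $K_j=\{0\}$.

The name follows [9,14]. Each step can be carried out by linear programming. We again normalize $\bar x=0$ and $F(0)=0$. Then $X\subseteq T$, and the two sets coincide near $0$.

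**Lemma 3.2** *Suppose that $0\in X_{SE}(0)$ and that all objectives have type two at $0$. Then $\sigma\le m$. The sets $I_j=J_j\setminus J_{j-1}$, $1\le j\le\sigma$, form a chain with suitable weights, and $K_j=K_0\cap L_j$. Moreover, there are vectors $u_j\in K_{j-1}\setminus L_j$ such that*
$$\langle g_i,u_j\rangle=0\quad(i\in J_j),\qquad \langle g_i,u_j\rangle<0\quad(i\notin J_j). \tag{11}$$

*Proof* The sets $J_j$ increase. With $L_j=\bigcap_{i\in J_j}L(f_i)$, we have $K_j=K_{j-1}\cap L_j=K_0\cap L_j$.

Suppose that $K_{j-1}\ne\{0\}$, and take a nonzero $u_j$ in its relative interior. Then (11) holds. If $u_j\in L_j$, then $\theta u_j\in X$ and $F(\theta u_j)\leqq0$ for small $\theta>0$, contrary to strict efficiency. Hence $u_j\in L_{j-1}\setminus L_j$. Thus $L_j\subsetneq L_{j-1}$ and $I_j\ne\emptyset$, which proves $\sigma\le m$.

The linear form $\sum_{i\in I_j}g_i$ vanishes on $K_{j-1}$. By Farkas' lemma, there are $\mu_i\ge0$ such that $\sum_{i\in I_j}g_i+\sum_{i=1}^p\mu_ig_i$ is nonnegative on $T\cap L_{j-1}$. Evaluation at $u_j$ gives $\mu_i=0$ for $i\notin J_j$. The terms with $i\in J_{j-1}$ vanish on $L_{j-1}$. Since $f_i(x)\ge\langle g_i,x\rangle$, the weights $\lambda_i=1+\mu_i$, $i\in I_j$, satisfy Definition 3.2. □

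The *growth order* of $\bar x$ is the least $\kappa\ge1$ for which (1) holds on $X$ near $\bar x$. Part 1 of the next proposition is a version of the error bound in [9], and we prove it for completeness. The main assertion is Part 3.

**Proposition 3.3** *Suppose that (H) holds, that $\bar x\in X_E(0)$, and that all objectives have type two at $\bar x$.*

1. *The growth order of $\bar x$ is $2^\sigma$.*
2. *If $\sigma=0$, then $\bar x\in X_{SE}(A)$ for all small $A$.*
3. *If $\sigma\ge1$, then $\bar x$ is stable with exponent $1/\sigma$ and with no larger exponent. In fact, there is a matrix $A_0$ such that $\operatorname{dist}(\bar x,X_{WE}(\tau A_0))\ge c\tau^{1/\sigma}$ for all small $\tau>0$.*

*Proof* By Proposition 3.1, $\bar x=0$ is strictly efficient, so we can use the chain of Lemma 3.2. Put $\varphi=\max_if_i$, which is nonnegative on $X$. Since $K_0\cap L_\sigma=\{0\}$, the continuous, positively homogeneous function
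$$\operatorname{dist}(x,L_\sigma)+\max\{0,\langle g_1,x\rangle,\dots,\langle g_p,x\rangle\}$$
is positive on $T\setminus\{0\}$. Hence
$$\|x\|\le C\big(\operatorname{dist}(x,L_\sigma)+\varphi(x)\big)\qquad(x\in X). \tag{12}$$
If $\sigma=0$, this says that $\varphi(x)\ge c\|x\|$, which gives Parts 1 and 2. From now on let $\sigma\ge1$.

*The growth order.* For $x\in X$ near $0$, put $e_j=\operatorname{dist}(x,L_j)$. Let $y$ be the projection of $x$ onto $X\cap L_{j-1}$. By (3), $\|x-y\|\le Ce_{j-1}$. By (6), $\langle\nabla h_j(0),y\rangle\ge0$. Since $h_j$ is constant along $L_j$, integrating Lemma 2.1 with $W=L_{j-1}\cap L_j^\perp$ gives
$$c\operatorname{dist}(y,L_j)^2\le h_j(y)\le C(\varphi(x)+e_{j-1}).$$
Thus $e_j\le C(\varphi(x)+e_{j-1})^{1/2}$, with $e_0=0$. Together with (12), this gives $\|x\|\le C\varphi(x)^{1/2^\sigma}$.

For the converse, let
$$x(\theta)=\sum_{j=1}^\sigma\theta_ju_j,\qquad \theta_\sigma=\theta,\qquad \theta_{j-1}=R\theta_j^2.$$
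For fixed $R$ and small $\theta>0$, we have $x(\theta)\in X$, $\theta_1\le\dots\le\theta_\sigma$ and $\|x(\theta)\|\ge c\theta$. If $i\in I_j$, then $f_i$ is constant along $u_k$ for $k>j$. For $j\ge2$, Taylor's formula and (11) give
$$f_i(x(\theta))\le-c\theta_{j-1}+C\theta_j^2,$$
with constants independent of $R$. This is nonpositive for large $R$. Similarly, $f_i(x(\theta))\le-c\theta+C\theta^2\le0$ for $i\notin J_\sigma$, and $f_i(x(\theta))\le C\theta_1^2$ for $i\in I_1$. Hence
$$\varphi(x(\theta))\le C\theta^{2^\sigma},\qquad \|x(\theta)\|\ge c\theta. \tag{13}$$
This proves Part 1.

*Stability.* Let $h^A$ be the function (4) with $I=\{1,\dots,p\}$ and unit weights. By (H) and Lemma 2.1, we can choose $\eta$ so that $h^A$ is strictly convex on $P=X\cap[-\eta,\eta]^n$ for all small $A$. For small $A\ne0$, define $t\le1$ by $t^\sigma=R\|A\|$, where a new constant $R\ge1$ will be fixed below. Let $x$ be the unique minimizer on $P$ of
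$$\Psi(y)=G_t^A(y)+t^\sigma\max_i\big(f_i(y)-\langle a_i,y\rangle\big)+\|A\|\,h^A(y).$$
On $P$ we have
$$|\Psi(y)-G_t^0(y)-t^\sigma\varphi(y)|\le C\|A\|\,\|y\|,$$
with $C$ independent of $R$.

Put $e=\operatorname{dist}(x,L_\sigma)$. By (3), there is $y\in P\cap(x+L_\sigma)$ with $\|y\|\le Ce$. Since $G_t^0(y)=G_t^0(x)$ and $\Psi(x)\le\Psi(y)$,
$$\varphi(x)\le\varphi(y)+\frac CR(\|x\|+\|y\|)\le Ce+\frac CR\|x\|.$$
For a sufficiently large fixed $R$, (12) gives $\|x\|\le Ce$.

The optimality condition for $x$ has the form (7) with $\|v\|\le Ct^\sigma$, and $N_\sigma=\sigma$ because $d=2$. Lemma 3.1 gives $\|x\|\le Ct\le C\|A\|^{1/\sigma}$ for small $A$. Then $x$ is interior to the cube, and so $x\in X_{SE}(A)$. This proves condition a).

For condition b), fix one small $\tau$ in Proposition 3.1. The selection constructed there stays in $B(0,\delta)$, and by (9) with $d=2$ it is Lipschitzian.

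*The lower bound.* The vectors $u_1,\dots,u_\sigma$ are linearly independent because $u_j\in L_{j-1}\setminus L_j$. Choose $v$ with $\langle v,u_j\rangle=0$ for $j<\sigma$ and $\langle v,u_\sigma\rangle=1$. Let every row of $A_0$ be $v$.

Let $x\in X_{WE}(\tau A_0)$ be near $0$. It minimizes $\sum_i\mu_if_i-\tau\langle v,\cdot\rangle$ on $X$ for some weights $\mu_i\ge0$ with sum one. Put $\beta_j=\sum_{i\notin J_j}\mu_i$, so that $\beta_0=1$. Each $u_j\in T$ is a feasible direction at $x$, and the objectives in $J_{j-1}$ are constant along it. Therefore (11) gives
$$\tau\langle v,u_j\rangle\le\sum_{i\notin J_{j-1}}\mu_i\langle\nabla f_i(x),u_j\rangle\le C\|x\|\beta_{j-1}-c\beta_j.$$
Hence $\beta_j\le C\|x\|\beta_{j-1}$ for $j<\sigma$, and $\tau\le C\|x\|\beta_{\sigma-1}\le C\|x\|^\sigma$. □

**Corollary 3.1** *Under the assumptions of Proposition 3.3, a point of growth order $\kappa>1$ has optimal stability exponent $1/\log_2\kappa$. The point is stable locally efficient in the sense of [5] if and only if $K_1=\{0\}$.*

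*Proof* Both statements follow from Proposition 3.3, since $K_1=\{0\}$ is equivalent to $\sigma\le1$. □

Stability for a subfamily of objectives implies stability for the whole family [5, Proposition 3.7]. For type two we obtain a converse in which the size of the subfamily is independent of $p$. For Pareto optimality itself, such reductions were studied by Ehrgott and Nickel [19].

**Corollary 3.2** *Let $X=\mathbb R^n$ and $\bar x\in X_{SE}(0)$, and let all objectives have type two at $\bar x$. There is a subfamily of at most $2n$ objectives for which $\bar x$ is strictly efficient with the same singularity degree, and hence with the same optimal stability exponent. The number $2n$ cannot be reduced.*

*Proof* We use the quantitative Helly theorem of Bárány, Katchalski and Pach [20]. If every $2n$ or fewer members of a finite family of convex sets in $\mathbb R^n$ have an intersection of diameter at least $1$, then the whole intersection has diameter at least a constant $c_n>0$.

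Apply this, after rescaling, to the sets $\{x:\|x\|\le1,\ f_i(x)\le\theta\}$. Their intersection has diameter $O(\theta^{1/2^\sigma})$ as $\theta\to0^+$. Hence a fixed subfamily $I$ with $|I|\le2n$ has the same property along a sequence $\theta_k\to0^+$. The origin is then strictly efficient for this subfamily, so the subfamily satisfies (H).

Let $\sigma_I$ be its singularity degree. If $\sigma_I\ge1$, the curve (13) for the subfamily shows that the diameter is at least $c\theta^{1/2^{\sigma_I}}$. Thus $\sigma_I\le\sigma$ in all cases. The reverse inequality follows from $\max_{i\in I}f_i\le\varphi$ and Proposition 3.3.

For the $2n$ objectives $\pm x_1,\dots,\pm x_n$, deleting any one destroys strict efficiency. □

The constants obtained so far depend on $\bar x$. For type two, the exponent $1/m$ also holds uniformly. The proof groups the weights into layers, an idea taken from the layered least squares method of Vavasis and Ye [21].

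**Proposition 3.4** *Suppose that (H) holds and that all objectives have type two at every point. For each $R>0$ there are $\gamma,\epsilon>0$ such that*
$$\operatorname{dist}(\bar x,X_{SE}(A))\le\gamma\|A\|^{1/m}$$
*for all $\bar x\in X_E(0)$ with $\|\bar x\|\le R$ and all $\|A\|<\epsilon$.*

*Proof* The case $A=0$ follows from Proposition 3.1. Let $t=\|A\|^{1/m}\in(0,1)$, $P=X\cap[-R-2,R+2]^n$ and $\phi_i=e^{f_i}$. The kernel of $\nabla^2\phi_i(x)$ is $L(f_i)$ for every $x$. By compactness,
$$\langle\nabla^2\phi_i(x)u,u\rangle\ge c\operatorname{dist}(u,L(f_i))^2\qquad(x\in P). \tag{14}$$

The proof of Proposition 3.1 provides nonnegative combinations of the $\phi_i$ whose unique minimizers on $X$ are arbitrarily close to $\bar x$. Give sufficiently small positive weights to the omitted indices. We obtain $\omega_i>0$ such that the minimizer of $\sum_i\omega_i\phi_i$ on $P$ is within distance $t$ of $\bar x$. Assign the smallest weights to any constant objectives, and then normalize and reorder so that $1=\omega_1\ge\dots\ge\omega_p$.

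Let $1=i_1<\dots<i_s$ be the indices at which $\bigcap_{k\le i}L(f_k)$ decreases, and put $i_{s+1}=p+1$. Then $s\le m$. In this proof, set
$$L_0=\mathbb R^n,\qquad L_j=\bigcap_{l\le j}L(f_{i_l}),\qquad h_j=\sum_{i_j\le i<i_{j+1}}\frac{\omega_i}{\omega_{i_j}}\phi_i.$$
Then $L_s=\{0\}$, and $h_j$ is constant along $L_j$. The coefficients of $h_j$ are at most one, and the first equals one. Since there are finitely many orderings and finitely many faces of $P$, all constants below are independent of $\omega$ and $\bar x$.

For $z\in(0,1]^{s-1}$, put $w_j=z_1\cdots z_{j-1}$, and let $y(z)$ be the unique minimizer of $\sum_jw_jh_j$ on $P$. It is continuous in $z$. The original weights correspond to $z_j^0=\omega_{i_{j+1}}/\omega_{i_j}$. Put $z_j^1=\max\{z_j^0,t\}$. We claim that
$$\|y(z^1)-y(z^0)\|\le Ct. \tag{15}$$

First take $z,z'\in[z^0,z^1]$ whose minimizers $y,y'$ lie in the relative interior of the same face. Let $U$ be the direction space of this face, and put $V_j=U\cap L_j$. Write
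$$\Delta=y'-y=\sum_{k=1}^s\Delta_k,\qquad \Delta_k\in V_{k-1}\cap V_k^\perp.$$
Using the weights for $z$, put
$$M_k=\int_0^1\nabla^2h_k(y+\theta\Delta)\,d\theta,\qquad Q_j=\sum_{k\ge j}\frac{w_k}{w_j}M_k.$$
The vector $\sum_{k\ge j}(w_k/w_j)\nabla h_k(y)$ is orthogonal to $V_{j-1}$, and the analogous statement holds for $z'$ and $y'$. The weight ratios for $z$ and $z'$ differ by at most $st$. Subtracting, we get
$$|\langle Q_j\Delta,u\rangle|\le Ct\|u\|\qquad(u\in V_{j-1}). \tag{16}$$

Fix $j$, and put $u=\sum_{k\ge j}\Delta_k$ and $E=\langle Q_ju,u\rangle$. For $k\ge j$, (14) gives
$$E\ge\frac{w_k}{w_j}\sum_{l=j}^k\langle M_lu,u\rangle\ge c\frac{w_k}{w_j}\operatorname{dist}(u,V_k)^2\ge c\frac{w_k}{w_j}\|\Delta_k\|^2.$$
Since $M_l\Delta_k=0$ for $l<k$, we also have $\langle Q_j\Delta,\Delta_k\rangle=(w_k/w_j)\langle Q_k\Delta,\Delta_k\rangle$. Together with (16), these relations give $|\langle Q_j\Delta,u\rangle|\le Ct\sqrt E$. The Cauchy–Schwarz inequality gives $|\langle Q_j(\Delta-u),u\rangle|\le C\|\Delta-u\|\sqrt E$. Hence
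$$\|\Delta_j\|\le C\sqrt E\le C\Big(t+\sum_{k<j}\|\Delta_k\|\Big),$$
and $\|\Delta\|\le Ct$ by induction.

The range of $z\mapsto\|y(z)-y(z^0)\|$ on $[z^0,z^1]$ is an interval. We have covered it by sets of diameter at most $Ct$, one for each face of $P$. This proves (15).

For $z=z^1$, the Hessian of $\sum_jw_jh_j$ has smallest eigenvalue at least $ct^{m-1}$ on $P$. Replacing each $\phi_i$ by $e^{f_i-\langle a_i,\cdot\rangle}$ changes the gradient and the Hessian on $P$ by at most $C\|A\|=Ct^m$. For small $t$, the perturbed sum therefore has a unique minimizer $x$ on $P$, and $\|x-y(z^1)\|\le Ct$. By (15), $\|x-\bar x\|\le Ct$. So $x$ is interior to the cube and belongs to $X_{SE}(A)$. □

The following examples show that polyhedrality, (H) and convexity cannot be dropped.

**Example 3.1** Let $n\ge2$, $X=\{x:x_{j+1}^2\le x_j,\ j<n\}$, $f_1(x)=x_1^2$ and $f_2(x)=\|x\|^2-2x_n$. Then (H) holds and $m=2$. Subtract $\tau x_n$ from both objectives, and put $\theta=(\tau/2)^{1/(2^n-1)}$.

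At the feasible point $(\theta^{2^{n-1}},\dots,\theta^2,\theta)$, the perturbed objectives equal $-\tau\theta/2$ and $-(2+\tau)\theta+O(\theta^2)$. At points with $\|x\|\le\theta/4$, they are at least $-\tau\theta/4$ and $-(2+\tau)\theta/4$. For small $\tau$, no such point is weakly efficient. The stability exponent of the strictly efficient point $0$ is therefore at most $1/(2^n-1)<1/m$.

**Example 3.2** Let $p=1$, $f(x)=x_1^2$ and $X=\{x\in\mathbb R^2:|x_2|\le x_1\}$. The origin is the unique minimizer, but (H) fails. For $\tau>0$ the minimizers of $f(x)-\tau x_1$ form a segment, so there is no strictly efficient point.

Similarly, the nonconvex polynomial $f(x)=(x_1-x_2^2)^2+x_2^4$ has a unique minimizer on $\mathbb R^2$, while $f(x)-\tau x_1$ has two minimizers for every $\tau>0$.

## 4 Conclusions

We studied the Hölder form of stable local efficiency for smooth convex objectives on a polyhedron, with no common direction of constancy. For type at most $d$, the optimal general exponent is $1/N_m$. For type two, a point of singularity degree $\sigma\ge1$ has growth order $2^\sigma$ and optimal stability exponent $1/\sigma$. Each reduction step thus doubles the growth order, but adds only one to the reciprocal of the stability exponent.

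Two questions remain open. For $d\ge4$, we do not know whether the exponent $1/N_m$ holds uniformly on bounded parts of the efficient set. Also, the selections in Proposition 3.1 depend on the radius $\tau$, and we have not shown that a single selection passing through $\bar x$ can have the same Hölder exponent.
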